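# LOGARITHMICALLY EFFICIENT SIMULATION OF MISCLASSIFICATION PROBABILITIES UNDER ARBITRARY DEPENDENCE BETWEEN SUB-GAUSSIAN STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study importance sampling for the misclassification probability $\alpha$ of the intersection rule and the gap rule in sequential multiple testing with $K$ streams. The test statistics form a random walk with known distribution. Its coordinates are sub-Gaussian, drift toward the correct decision, and may depend on each other in any way. Let $r<\infty$ be the exponential decay rate of $\alpha$ in the threshold $b$, and $\gamma$ its ratio to the rate obtained from Boole's inequality. We construct logarithmically efficient mixtures with $Ke^{O(\gamma^2)}$ components for the intersection rule and $K^{O(\gamma^2)}$ components for the gap rule. Efficiency is retained as $K$ grows, provided that $\gamma^2\log K=o(rb)$. Gaussian examples show that both orders are optimal in the worst case. Under the randomized exponential time hypothesis, no algorithm of any type estimates $\alpha$ for all Gaussian models at a cost of $\alpha^{-o(1)}$ times a polynomial in the input size.

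## 1 INTRODUCTION

A single exponential change of measure suffices to simulate the error probability of a sequential probability ratio test (Siegmund 1976). When a rare event can happen in several ways, one change of measure may fail (Glasserman and Wang 1997), and the standard remedy is a mixture with one component for each way (Sadowsky and Bucklew 1990, Collamore 2002). In sequential multiple testing this remedy is infeasible. The intersection rule of De and Baron (2012) can make $2^K-1$ different wrong decisions, and the gap rule of Song and Fellouris (2017), with $m$ signals, can make $\binom Km-1$.

Song and Fellouris (2016) showed that $K$ and $m(K-m)$ components, respectively, are enough when the streams are independent and the hypotheses are symmetric. Song and Fellouris (2025) considered general light-tailed random walks. They introduced auxiliary components, each of which controls the variance due to many wrong decisions, and obtained mixtures of polynomial size under sufficient conditions that must be verified for the model at hand. They also proved that every most likely wrong decision needs its own component, gave an example with no feasible mixture, and noted that the usefulness of state-dependent schemes is unclear. Bai et al. (2021) respond to a similar difficulty by weakening the efficiency criterion. These works leave open what determines whether a small efficient mixture exists, and how to find one in general.

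We answer this question for random walks with sub-Gaussian coordinates that drift toward the correct decision. We assume no symmetry and no structure on the dependence between the streams. The answer is expressed in terms of one number, $\gamma\ge1$, the ratio of the true decay rate $r$ of the error probability to the rate in the union bound.

Our main contribution is an algorithm that, whenever $r<\infty$, finds a logarithmically efficient mixture with $Ke^{O(\gamma^2)}$ components for the intersection rule and $K^{O(\gamma^2)}$ components for the gap rule (Theorems 1 and 2). For bounded $\gamma$, the size of the first mixture is thus *linear* in $K$, as under independence. The ratio $\gamma$ is bounded, for example, for homogeneous Gaussian streams as soon as the correlations of one stream with all the others are bounded away from $\pm1$. Our variance bounds are non-asymptotic and allow $K$ to grow almost exponentially in the threshold when $\gamma$ and the marginal parameters are fixed.

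We also prove that both orders are optimal in the worst case, so that the two rules really differ. Under the randomized exponential time hypothesis, the obstruction applies to all algorithms, including state-dependent ones (Theorems 3 and 4).

Our algorithm is a branch-and-bound search that uses the auxiliary components of Song and Fellouris (2025). Its analysis shows that each violated constraint raises the decay rate by an amount that does not depend on the dimension. This type of argument is familiar from perceptron and coreset methods for large-margin classification (Har-Peled, Roth, and Zimak 2007). In the Gaussian case, the search for the most likely error resembles the furthest hyperplane problem. For that problem, Karnin et al. (2012) gave an $n^{O(1/\theta^2)}$ algorithm for $n$ points and margin $\theta$, and a reduction from satisfiability. Here we need to control the variance due to all wrong decisions, for increments that need not be Gaussian.

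Section 2 contains the problem formulation. Sections 3 and 4 treat the intersection rule and the gap rule. Section 5 is devoted to Gaussian streams and the lower bounds, and Section 6 to extensions and limitations. Three technical lemmas are proved in the Appendix.

## 2 PROBLEM FORMULATION

Let $K\ge2$ and $[K]:=\{1,\dots,K\}$. The vector of local test statistics at time $n$ is $\lambda(n)=Y_1+\dots+Y_n$, where $Y_1,Y_2,\dots$ are i.i.d. copies of a random vector $Y\in\mathbb R^K$ with mean $\mu$. The coordinates may be log-likelihood ratios, but this is not required. The true subset of signals, $A\subset[K]$, is fixed, and $\mathsf P$ denotes the underlying probability measure.

Both procedures assign to each possible decision $C\subset[K]$ a finite set $G_C\subset\mathbb R^K$, and stop at

$$T_b:=\inf\{n\ge1:\ \text{for some } C,\ \ a\cdot\lambda(n)\ge b \text{ for every } a\in G_C\}.$$

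The decision $D_b$ is this set $C$. Let $e_1,\dots,e_K$ be the standard basis. For the *intersection rule* with thresholds $u_1b>0$ and $-u_0b<0$, every subset is a possible decision, and

$$G_C:=\{e_k/u_1:k\in C\}\cup\{-e_j/u_0:j\notin C\}.$$

For the *gap rule* with $1\le m=|A|\le K-1$, the possible decisions are the subsets of size $m$, and

$$G_C:=\{e_k-e_j:k\in C,\ j\notin C\}.$$

We write $M:=|G_C|$, which equals $K$ or $m(K-m)$, and $\mathcal A:=\bigcup_CG_C$. Each $a\in\mathcal A$ has exactly one negative multiple $a^-$ in $\mathcal A$, and we set $F^-:=\{a^-:a\in F\}$. Both rules have the following properties.

- **(P1)** If $C'\ne C$, then $G_{C'}\cap G_C^-\ne\emptyset$.
- **(P2)** For each $x\in\mathbb R^K$ there is a decision $C(x)$ such that $a\cdot x\ge0$ for every $a\in G_{C(x)}$.

The decision $C(x)$ consists of the positive coordinates, or of the top $m$ coordinates, of $x$.

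We assume throughout that each coordinate of $Y$ is sub-Gaussian, and that $\sigma\ge\delta>0$ satisfy

$$\log\mathsf E\,e^{s\,a\cdot(Y-\mu)}\le\sigma^2s^2/2\quad(a\in\mathcal A,\ s\in\mathbb R),\qquad a\cdot\mu\le-\delta\quad(a\in G_A^-).\tag{1}$$

The second condition says that the drift points toward the correct decision. Both constants can be chosen from the marginal distributions alone. We set

$$r_0:=2\delta/\sigma^2,\qquad\kappa:=\delta^2/(2\sigma^2).$$

The quantity of interest is $\alpha(b):=\mathsf P(D_b\ne A)$. An unbiased estimator $Z_b$, simulated under a measure $\bar{\mathsf P}$, is *logarithmically efficient* if $\log\bar{\mathsf E}[Z_b^2]/\log\alpha^2(b)\to1$ as $b\to\infty$.

By Hölder's inequality, $\psi(\theta):=\log\mathsf E\,e^{\theta\cdot Y}$ is finite everywhere. Let $\mathsf P_\theta$ be the exponential tilt under which each increment has density $e^{\theta\cdot y-\psi(\theta)}$ with respect to its original law. The tilted mean is $\nabla\psi(\theta)$, and the Kullback–Leibler divergence from the original law is $I(\theta):=\theta\cdot\nabla\psi(\theta)-\psi(\theta)$.

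We call $F\subset\mathcal A$ *rooted* if it meets $G_A^-$. By (P1), $G_C$ is rooted for every $C\ne A$. To a rooted set we attach the convex program

$$J(F):=\sup\Big\{\sum_{a\in F}w_a:\ w_a\ge0,\ \ \psi\Big(\sum_{a\in F}w_aa\Big)\le0\Big\}\in[0,\infty].\tag{2}$$

Clearly, $J$ is increasing in $F$. We treat the exact solution of such a program as one step of our algorithm.

**Lemma 1** Let $F$ be rooted.

(a) $J(F)\ge r_0$, and $\mathsf P(\text{for some } n,\ a\cdot\lambda(n)\ge b\text{ for every }a\in F)\le e^{-bJ(F)}$.

(b) If $t>0$ and $t\,a\cdot\nabla\psi(\theta)\ge1$ for every $a\in F$, then $J(F)\le tI(\theta)$.

(c) If $J(F)<\infty$, then (2) has a maximizer $w$, and $\theta_F:=\sum_aw_aa$ satisfies $\psi(\theta_F)=0$. There is $t_F>0$ such that $x_F:=t_F\nabla\psi(\theta_F)$ satisfies $a\cdot x_F\ge1$ for every $a\in F$, with equality when $w_a>0$. Moreover,

$$\theta_F\cdot x_F=t_FI(\theta_F)=J(F),\qquad\kappa\le I(\theta_F)\le2\sigma^2J(F)^2.$$

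*Proof.* Fix $a_0\in F\cap G_A^-$. By (1), $\psi(sa_0)\le-s\delta+\sigma^2s^2/2$ for $s\ge0$, so $J(F)\ge r_0$. If $w$ is feasible and $\varphi=\sum_aw_aa$, then $e^{\varphi\cdot\lambda(n)}$ is a supermartingale, and Ville's inequality gives (a). Under the hypothesis of (b), the convexity of $\psi$ gives $\sum_aw_a\le t\varphi\cdot\nabla\psi(\theta)\le t(I(\theta)+\psi(\varphi))\le tI(\theta)$.

If $J(F)<\infty$, the feasible set is compact. Slater's condition holds because $\psi(sa_0)<0$ for small $s>0$. The Karush–Kuhn–Tucker conditions then provide a multiplier $t_F\ge0$ with $t_F\psi(\theta_F)=0$ and the stated relations for $a\cdot x_F$. These force $t_F>0$ and give the two identities. Finally,

$$I(\theta_F)\ge\sup_{s\ge0}\{sa_0\cdot\nabla\psi(\theta_F)-\psi(sa_0)\}\ge\frac{(\delta+1/t_F)^2}{2\sigma^2},$$

which yields both bounds, since $1/t_F=I(\theta_F)/J(F)$. □

Lemma 1(a) and Boole's inequality give $\alpha(b)\le Me^{-r_0b}$. The true decay rate will turn out to be $r$, where

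$$r:=\min_{C\ne A}J(G_C),\qquad\gamma:=r/r_0,\qquad\nu:=\lceil1024\gamma^2\rceil.$$

We call $C\neq A$ *optimal* if it attains this minimum. If $r=\infty$, then $\alpha(b)=0$ for every $b$, so we assume $r<\infty$ in Sections 3 and 4 and in the Appendix.

## 3 INTERSECTION RULE

We build a forest whose nodes are rooted sets. The node $F$ represents all decisions $C$ with $F\subset G_C$. If $J(F)<\infty$, we define

$$\widehat F:=G_{C(x_F)},\qquad a_F\in\arg\min_{a\in\widehat F}a\cdot x_F,\qquad J^+(F):=\min_{a\in\widehat F^-}J(F\cup\{a\}).$$

Thus, $\widehat F$ describes the decision suggested by $x_F$, and $a_F$ is its most violated constraint. This decision is wrong, since $a\cdot x_F\ge1$ for some $a\in G_A^-$. Hence $J(\widehat F)\ge r$. By (P1), any other decision $C$ represented by $F$ has $J(G_C)\ge J^+(F)$.

**Algorithm.** Start with the $M$ leaves $\{a\}$, $a\in G_A^-$. At each stage, let $U\in[r,\infty]$ be the smallest value of $J(\widehat F)$ over all nodes created so far. Call a leaf $F$ *settled* if

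$$J(F)=\infty\quad\text{or}\quad J(F)+J^+(F)\ge2U.\tag{3}$$

While there is an unsettled leaf, select one with the smallest $J(F)$ and *split* it. That is, give it the children $F\cup\{a_F\}$ and $F\cup\{a\}$, $a\in B_F$.

For the intersection rule we take $B_F:=\{a_F^-\}$. The analysis will use only that, for some $\beta\geq 1$,

$$B_F\subset\widehat F^-,\qquad1\le|B_F|\le\beta,\qquad\text{every }G_C\text{ meets }\{a_F\}\cup B_F.\tag{4}$$

Here (4) holds with $\beta=1$. The algorithm does not need to know $r$, and its output does not depend on $b$.

**Lemma 2** Under (4), the algorithm terminates with $U=r$ and with $L\le M(281\beta)^\nu$ leaves. For every $C\ne A$, the set $G_C$ contains a leaf.

*Proof.* The last assertion holds at the start by (P1), and it is preserved by (4).

*Step 1: only nodes with $J(F)\le r$ are split.* Fix an optimal $C$ and, at any stage, a leaf $F_*\subset G_C$, so that $J(F_*)\le r$. We claim that $U=r$ if $F_*$ is settled. This is clear if $\widehat F_*=G_C$. Otherwise $J^+(F_*)\le J(G_C)=r$, and (3) gives $U\le r$. In particular, $U=r$ upon termination.

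Let $F$ be the leaf selected for splitting. If $F_*$ is unsettled, then $J(F)\le J(F_*)\le r$. If $F_*$ is settled, then $2J(F)\le J(F)+J^+(F)<2U=2r$. We may therefore assign to each split node the level

$$z(F):=\nu\,(1-J(F)/r)\in[0,\nu).$$

*Step 2: a split node has a substantially violated constraint.* Let $F$ be split, and write $J=J(F)$, $J^+=J^+(F)<\infty$ and $c=a_F\cdot x_F\ge0$. If $c>0$, Lemma 1(b) with $t=t_F/c$ gives $U\le J(\widehat F)\le J/c$. So $c\le J/U$ in every case. Since $U\ge r$ and $2U>J+J^+$,

$$\epsilon_F:=1-c\ \ge\ \max\Big\{\frac{z(F)}\nu,\ \frac{J^+-J}{J^++J}\Big\}.$$

Every $a\in\widehat F^-$ has $a\cdot x_F\le0$, so Lemma 4 in the Appendix gives $J^+(J^+-J)\ge r_0^2/1024\ge r^2/\nu$. The last fraction in the display is thus at least $1/(6\nu)$ when $J^+\le2r$, and it is at least $1/3$ when $J^+>2r$. Consequently,

$$\epsilon_F\ge\max\{z(F),1/6\}/\nu.\tag{5}$$

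If a child $F'$ of $F$ is also split, then $J(F')\le r$, and Lemma 4 gives

$$z(F)-z(F')\ge\begin{cases}\epsilon_F^2,&F'=F\cup\{a_F\},\\ 1,&F'=F\cup\{a\},\ a\in B_F.\end{cases}\tag{6}$$

*Step 3: counting.* Fix any stage of the algorithm. For $0\le j\le\nu$, let $L_j$ be the largest number of leaves in the subtree of a node that is either a leaf or a split node of level less than $j$. Then $L_0=1$.

Take a split node with level in $[j-1,j)$. Follow the children of the form $F\cup\{a_F\}$ for as long as they are split and have level at least $j-1$. Along this chain $\epsilon_F\ge j/(6\nu)$ by (5), so by (6) the chain has $n_j\le1+(6\nu/j)^2$ nodes. These nodes have at most $\beta n_j+1$ children outside the chain. By (6) and the definition of the chain, each such child is a leaf or has level less than $j-1$. Therefore,

$$L_j\le\beta\,(2+36\nu^2/j^2)\,L_{j-1}\le38\beta\,(\nu/j)^2L_{j-1}.$$

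It follows that $L_\nu\le(38\beta)^\nu(\nu^\nu/\nu!)^2\le(38e^2\beta)^\nu\le(281\beta)^\nu$. Each split increases the number of leaves, so the algorithm terminates. □

Let $\Theta$ consist of $0$ and, for each final leaf $F$, those of $\theta_F$ and $\theta_{\widehat F}$ that are defined. Then $|\Theta|\le3L$. We simulate under the uniform mixture

$$\bar{\mathsf P}:=\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathsf P_\theta,\qquad\text{whose likelihood ratio at time $n$ is}\qquad\Lambda_n:=\frac1{|\Theta|}\sum_{\theta\in\Theta}e^{\theta\cdot\lambda(n)}.$$

The rule may be slow to stop under some of these tilts. We therefore abandon each run at an independent exponential time $\zeta$ with mean $H:=2rb/\kappa$, and use

$$Z_b:=e^{T_b/H}\,\Lambda_{T_b}^{-1}\;\mathbb I\{T_b\le\zeta,\ D_b\ne A\}.\tag{7}$$

Since $\bar{\mathsf P}(\zeta\ge n)=e^{-n/H}$, Wald's identity shows that $Z_b$ is unbiased. A run takes at most $H$ steps on average.

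**Lemma 3** Under (4), if $2rb\ge1$, then $\bar{\mathsf E}[Z_b^2]\le25L^2Me^{-2rb}$.

*Proof.* Write $T=T_b$. We have $\bar{\mathsf E}[Z_b^2]=\mathsf E[e^{T/H}\Lambda_T^{-1};D_b\ne A]$.

On $\{D_b\ne A\}$ the set $G_{D_b}$ contains a leaf $F$, and by Lemma 1(a) we may ignore cases where the relevant value of $J$ is infinite. The event $\{G_{D_b}=\widehat F\}$ has probability at most $e^{-rb}$, and on it

$$|\Theta|\Lambda_T\ge e^{\theta_{\widehat F}\cdot\lambda(T)}\ge e^{bJ(\widehat F)}\ge e^{rb}.$$

On $\{F\subset G_{D_b}\ne\widehat F\}$, the set $G_{D_b}$ contains $F\cup\{a\}$ for some $a\in\widehat F^-$. This event has probability at most $Me^{-bJ^+(F)}$, and on it $|\Theta|\Lambda_T\ge e^{bJ(F)}$. Summing over the leaves and using (3) with $U=r$, we obtain

$$\mathsf E[e^{T/H}\Lambda_T^{-1};D_b\ne A,\ T\le H]\le e\,|\Theta|\,L(M+1)\,e^{-2rb}.$$

For $a\in G_A^-$, (1) gives $\psi(\delta a/\sigma^2)\le-\kappa$. Hence $\exp\{\delta a\cdot\lambda(n)/\sigma^2+\kappa n\}$ is a supermartingale. Optional stopping and summation over $a$ give $\mathsf E[e^{\kappa T};D_b\ne A]\le M$. Since $\kappa H=2rb\ge1$, on $\{T>H\}$ we have $e^{T/H}\le e^{\kappa T+1-2rb}$. Also $\Lambda_T^{-1}\le|\Theta|$, because $0\in\Theta$. The event $\{T>H\}$ thus contributes at most $e|\Theta|Me^{-2rb}$. The total is at most $9eL^2Me^{-2rb}$. □

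**Theorem 1** Suppose that (1) holds for the intersection rule and that $r<\infty$. The algorithm solves at most $2(K+2)K\,281^\nu$ programs of the form (2), and returns $r$ and a mixture with

$$|\Theta|\le3K\cdot281^\nu=Ke^{O(\gamma^2)}.$$

There is a universal constant $c_1$ such that, whenever $rb\ge c_1\gamma^2\log(2K)$,

$$|\log\alpha(b)+rb|\le c_1\gamma\sqrt{rb\log(2K)},\qquad\log\frac{\bar{\mathsf E}[Z_b^2]}{\alpha^2(b)}\le c_1\gamma\sqrt{rb\log(2K)}.\tag{8}$$

In particular, $Z_b$ is logarithmically efficient for each fixed model. It is also logarithmically efficient along any sequence of models and thresholds with $\gamma^2\log(2K)=o(rb)$.

*Proof.* The forest has fewer than $2L$ nodes, and each requires at most $M+2$ programs. The first assertions thus follow from Lemma 2 with $M=K$ and $\beta=1$. Lemma 3 and Lemma 5 in the Appendix give

$$\tfrac14\exp\Big\{-2rb-312\gamma\sqrt{rb\log(2|\mathcal A|)}\Big\}\le\alpha^2(b)\le\bar{\mathsf E}[Z_b^2]\le25L^2Me^{-2rb}.$$

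Now $\log(2|\mathcal A|)\le2\log(2K)$ and $\log(100L^2M)=O(\gamma^2\log(2K))$. In the stated range, $\gamma^2\log(2K)\le\gamma\sqrt{rb\log(2K)}$. This proves (8), whose right-hand side is $o(rb)$ when $\gamma^2\log(2K)=o(rb)$. □

**Remark 1** Along such a sequence, the number of programs, the number of components, and the number of runs needed for a fixed relative error are all $\alpha(b)^{-o(1)}$. The constants in Theorem 1 are not optimized and are far too large to predict the size of $\Theta$ for moderate $K$. The algorithm itself does not use them, and stops as soon as it has verified (3).

## 4 GAP RULE

For the gap rule, $G_C$ contains neither $e_k-e_j$ nor its opposite when $k$ and $j$ are both in $C$ or both outside $C$. A split into two children may therefore miss some decisions. We run the same algorithm with

$$B_F:=\widehat F^-,$$

and we define $\Theta$ and $Z_b$ as before.

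**Theorem 2** Suppose that (1) holds for the gap rule and that $r<\infty$, and let $M=m(K-m)$. The algorithm solves at most $2(M+2)M(281M)^\nu$ programs of the form (2), and returns $r$ and a mixture with

$$|\Theta|\le3M(281M)^\nu=K^{O(\gamma^2)}.$$

The bounds (8) and the efficiency statements of Theorem 1 hold for this mixture as well.

*Proof.* By (P1), every $G_C$ either equals $\widehat F$, and so contains $a_F$, or meets $\widehat F^-$. Hence (4) holds with $\beta=M$, and Lemmas 2 and 3 apply. We still have $\log(2|\mathcal A|)\le2\log(2K)$ and $\log(100L^2M)=O(\gamma^2\log(2K))$. The proof of Theorem 1 therefore goes through unchanged. □

## 5 GAUSSIAN STREAMS AND LOWER BOUNDS

In a *Gaussian model*, $Y$ is jointly normal, possibly with singular covariance. Its $k$-th coordinate has variance $2\mathcal I_k$, and mean $\mathcal I_k$ if $k\in A$ and $-\mathcal I_k$ otherwise. Thus each $\lambda^k$ is the log-likelihood ratio for the drift of a Gaussian random walk. In this section $u_0=u_1=1$.

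We first illustrate the upper bounds when $\mathcal I_k=\mathcal I\le2$ for all $k$. For the intersection rule we can take $r_0=1$, and by changing signs we may assume $A=\emptyset$.

- If the streams are independent, every initial leaf has $J(F)=J(\widehat F)=1$ and $J^+(F)=2$. No leaf is split, and $\Theta$ consists of $0$ and the $K$ tilts of Song and Fellouris (2016).
- Suppose only that the correlations of one stream $k$ with all others lie in $[-c,c]$, where $c<1$. Lemma 1(b), with $\theta=e_k/(1+c)$ and $t=(1+c)/(\mathcal I(1-c))$, gives $\gamma\le1/(1-c^2)$. Hence $O_c(K)$ components suffice, whatever the remaining correlations are.

For the gap rule we can take $r_0=1/2$. If the eigenvalues of the correlation matrix are at least $s>0$, the tilt that exchanges the drifts of one signal and one noise stream gives $\gamma\le2/s$.

We turn to the lower bounds. By a *mixture* we mean a finite mixture of exponential tilts that does not depend on $b$, used with or without the truncation in (7).

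A general *estimation algorithm* receives a rational mean, a rational covariance matrix and an integer $b$ in unary, of total size $s$. It has *cost* $\tau$ if the following holds. When $\alpha=\alpha(b)>0$, with probability at least $2/3$ it returns a number in $[\alpha/2,2\alpha]$ within time $\tau$. When $\alpha=0$, it returns a positive number with probability at most $1/3$.

The *randomized exponential time hypothesis* (rETH) asserts the existence of $c_0>0$ with the following property. No randomized algorithm with error probability at most $1/3$ decides, in time $O(e^{c_0n})$, the satisfiability of formulas with at most $n$ variables and $n$ clauses, each on three distinct variables. The restriction on the number of clauses is justified by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001).

In our constructions, each stream is labeled by a vector $p$, and the labels span the ambient space. The increment of stream $p$ is $\mathcal I_p(p\cdot X-1)$ for noise and $\mathcal I_p(p\cdot X+1)$ for a signal, where $\mathcal I_p:=2/|p|^2$ and $X$ is a standard normal vector. At time $t$ the statistics are

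$$\mathcal I_p\,(p\cdot h\mp t),\tag{9}$$

where $h=X_1+\dots+X_t$. Exponential tilts are exactly the shifts of the mean of $X$, and a shift by $h/t$ has divergence $|h|^2/(2t^2)$. By Lemma 1(b) and (c),

$$J(G_C)=\min\{|h|^2/(2t):\ t>0,\ \text{the vector (9) satisfies the constraints of }G_C\text{ with }b=1\},\tag{10}$$

where $\min\emptyset=\infty$.

**Theorem 3** Consider the intersection rule for Gaussian models with $\mathcal I_k\in[2/9,8]$, and take $\sigma=4$ and $\delta=2/9$.

(a) For every large $n$ and infinitely many $K$, there is a model with $\gamma^2=O(n)$ in which every logarithmically efficient mixture has at least $Ke^{n/2}$ components.

(b) Under rETH, there is $c>0$ such that no estimation algorithm has cost $\mathrm{poly}(s)\,e^{c\gamma^2}\alpha^{-c}$.

*Proof.* Take a formula with $n$ variables and at most $n$ clauses. Let $e_0,e_1,\dots,e_n,e_*$ now denote the standard basis of $\mathbb R^{n+2}$, and set $q:=10\lceil\sqrt n\rceil$ and $\pi(y):=(1+y/q)e_0$. We define the following connected sets.

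- $U_+$ consists of the segments from $\pi(1)$ to the points $\pi(5)\pm e_i$, $i\in[n]$, and to one point $\pi(5)+\sum_is_ie_i$ for each clause. The sum is over the three variables of the clause, with $s_i=-1$ if the variable is negated and $s_i=1$ otherwise.
- $U_-$ consists of the segments from $\pi(-1)$ to the points $\pi(-5)\pm e_i$, and the polygonal path from $\pi(-1)$ through $e_*$ to $-\pi(-1)$.
- $V_i^\pm$ is the segment from $\pi(-3)\pm e_i$ to $\pi(3)\pm e_i$.

Each segment has length at most $2$, and all its points satisfy $1/2\le|p|\le3$ and $|p|_1\le9/2$. Divide each segment into $n^2$ equal pieces, and create a noise stream for each division point, endpoints included. This gives $K_0=O(n^3)$ streams, with $A=\emptyset$. Write $f(p):=p\cdot h-t$.

*Claim.* Let $t>0$ and $|h|<bn^2/8$. Suppose that $\mathcal I_p|f(p)|\ge b$ for all streams and $f(p)>0$ for at least one. Then each $h_i$, $i\in[n]$, is nonzero and $f$ has the sign of $h_i$ on $V_i^+$. Moreover, setting variable $i$ to true if and only if $h_i>0$ satisfies the formula.

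Indeed, $|f|\ge b/8$ at the division points, and $f$ changes by less than $b/4$ between adjacent ones. So $f$ has a constant nonzero sign on each of $U_+$, $U_-$ and $V_i^\pm$. Since $f(\pi(-1))+f(-\pi(-1))=-2t$, it is negative on $U_-$. Each $V_i^\pm$ lies in the convex hull of $U_+\cup U_-$, so $f$ must be positive on $U_+$.

Put $v=h_0-t$ and $w=h_0/q$, so that $f(\pi(y))=v+yw$. The signs at $\pi(\pm1)$ give $|v|<w$. As $f$ has no zero on $V_i^+$, we get $|v+h_i|>3w$. Hence $|h_i|>2w$, and $f$ has the sign of $h_i$ on $V_i^+$. At the point of a violated clause we would have $f<w+5w-6w=0$, which is impossible. This proves the claim.

Conversely, given a satisfying assignment, set

$$t=h_0=10qb,\qquad h_i=\pm40b\ \text{ according to the assignment},\qquad h_*=0.\tag{11}$$

Checking the endpoints of the segments gives $f\ge10b$ on $U_+$, $f\le-10b$ on $U_-$, and $|f|\ge10b$ on each $V_i^\pm$. If each coordinate of $h$ is moved by at most $b$, the signs are unchanged and $\mathcal I_p|f(p)|\ge(2/9)(11/2)b>b$. With $b=1$, (10) gives $r\le6q$, so $\gamma^2=O(n)$.

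(a) Take the formula with no clauses, and $B$ independent copies of the resulting model, so that $K=BK_0$. Using (11) in one copy and $h=0$ in the others, we again get $r\le6q$. Let $C$ be optimal, and let $(h,t)$ attain (10). Some stream is positive, so $|h|>t/3$. Thus $|h|<3|h|^2/t=6r\le36q<n^2/8$ for large $n$.

The claim therefore applies in each of the $j\ge1$ copies that meet $C$. The model is invariant under permutations of the copies and under the reflections $e_i\mapsto-e_i$, $i\in[n]$, in any copy. By the claim, these symmetries produce at least $\binom Bj2^{jn}\ge B2^n$ distinct optimal decisions. For large $n$ this exceeds $Ke^{n/2}$, and Lemma 6 in the Appendix completes the proof.

(b) Take $b=q$, and suppose first that the formula is satisfiable. At time $t=10q^2$, the vector $h\sim N(0,t\,\mathrm{Id})$ lies within $b$ of (11) in every coordinate with probability $e^{-O(n)}$. This follows by bounding the normal density on that cube, because $b^2/t=1/10$ and $t=O(n)$.

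On this event the stream $\pi(1)$ is positive at time $t$. By the cycle lemma (Dvoretzky and Motzkin 1947), some cyclic shift of $X_1,\dots,X_t$ keeps it positive at all times $1,\dots,t$: one starts right after the last minimum of the partial sums. The shift does not change $h$, so the rule applied to the shifted sequence stops by time $t$ and errs. By exchangeability, $\alpha\ge e^{-O(n)}/t\ge e^{-c_2n}$ for a universal $c_2$.

If the formula is unsatisfiable, an error at time $t$ requires $|h|>t/3$ and, by the claim, $|h|\ge bn^2/8$. Then $|h|^2/t\ge t/18+n^2/48$. Chernoff's bound for the chi-squared distribution, summed over $t$, gives $\alpha\le72\cdot2^{n/2+1}e^{-n^2/192}$. For large $n$ this is less than $e^{-c_2n}/4$.

Given an algorithm as in (b), we run it for the time $\mathrm{poly}(n)e^{O(cn)}$ that it needs in the satisfiable case. We accept if it returns at least $e^{-c_2n}/2$. This decides satisfiability, and contradicts rETH if $c$ is small. □

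**Theorem 4** Consider the gap rule for Gaussian models with $\mathcal I_k=2$, and take $\sigma=\delta=4$.

(a) For all $m\ge1$ and $K\ge4m+2$, there is a model with $\gamma^2\le100m$ in which every logarithmically efficient mixture has at least $\binom{K-3m-2}{m}$ components.

(b) Under rETH, there is $c>0$ such that no estimation algorithm has cost $\mathrm{poly}(s)\,K^{c\gamma^2}\alpha^{-c}$.

*Proof.* Take a graph with vertex set $[N]$, and work in $\mathbb R^{N+2}$ with basis $e_0,e_1,\dots,e_N,e_*$. The signals are $m$ identical streams with label $e_*$. Each vertex $i$ gives one noise stream with label $e_i$. We also add $m+1$ identical noise streams for each of the labels $e_0$, $-e_0$ and $(3e_i+4e_j)/5$, where $i<j$ ranges over the edges.

A decision contains either all or none of a group of identical streams. A wrong decision must therefore consist of $m$ vertex streams. Comparison with the labels $\pm e_0$ shows that these have $h_i>0$. They form an independent set, since $(3h_i+4h_j)/5\ge\min\{h_i,h_j\}$ for positive $h_i$ and $h_j$. Hence $\alpha=0$ if the graph has no independent set of size $m$.

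Conversely, given such a set, let $h_i=5/2$ on it, $h_*=-2t$ and $t=5\sqrt m/4$, with all other coordinates zero. The selected streams then exceed all others by at least $1$. By (10), $r\le5\sqrt m$, and so $\gamma=2r\le10\sqrt m$.

(a) Take the graph with $N=K-3m-2$ vertices and no edges. By symmetry all $\binom Nm$ sets of vertex streams are optimal, and Lemma 6 applies.

(b) Suppose that such an algorithm exists, with a polynomial of degree $d$. Fix $m$. We use a standard grouping reduction (see, e.g., Chen et al. 2006). Divide the clauses of a formula into $m$ groups of at most $\lceil n/m\rceil$ clauses. Create a vertex for each group and each assignment to its variables that satisfies the group. Join two vertices if they belong to the same group or assign different values to some variable. The formula is satisfiable if and only if there is an independent set of size $m$. Moreover, $N\le m8^{\lceil n/m\rceil}$, so $\log(2K)\le5n/m$ for large $n$.

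Set $b=\lceil20\cdot104^2\sqrt m\,\log(2|\mathcal A|)\rceil$. In the satisfiable case Lemma 5 applies and gives $\alpha\ge\frac12e^{-5rb/2}\ge e^{-O(n)}$, with a universal constant. We also have $K^{c\gamma^2}\le e^{500cn}$ and $s^d\le e^{O(dn/m)}$. So we decide satisfiability by running the algorithm for time $e^{O(c+d/m)n}$ and accepting if it returns a positive number. For small $c$ and large $m$, this contradicts rETH. □

## 6 DISCUSSION

Theorems 1–4 identify the worst-case size of an efficient mixture, up to constants in the exponent. It is $Ke^{\Theta(\gamma^2)}$ for the intersection rule and $K^{\Theta(\gamma^2)}$ for the gap rule, for large $\gamma$ and $K$ large relative to $\gamma$.

The same proofs cover two related probabilities. For the familywise type-I or type-II error of the intersection rule, one starts the algorithm only from the corresponding elements of $G_A^-$ and defines $r$ as the minimum over decisions with that type of error. For the probability of *ever* meeting the constraints of a wrong decision, one replaces $T_b$ by the first time that this happens. Lemma 3 is then unchanged, and the lower bound in Lemma 5 is inherited.

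Our results do not give bounded relative error, and we have not examined the algorithm numerically. They also do not cover dependence over time, increments with only exponential tails, or rules whose decision regions touch, such as the sum-intersection rule studied by Song and Fellouris (2025). It would be interesting to know whether the relative variance can be made polynomial in $K$ and $b$ for every bounded $\gamma$.

## A APPENDIX

Let $\|x\|:=\max_{a\in\mathcal A}|a\cdot x|$ and $f_a(y):=a\cdot(y-\mu)$. Integrating the bound on $\mathsf E\,e^{sf_a(Y)}$ in (1) against $s\sim N(0,1/(2\sigma^2))$ gives $\mathsf E\exp\{f_a(Y)^2/(4\sigma^2)\}\le\sqrt2$. The entropy inequality $\mathsf E_QW\le\mathrm{KL}(Q\|P)+\log\mathsf E_Pe^W$ then yields, for every nonempty $\mathcal B\subset\mathcal A$,

$$\mathsf E_\theta\max_{a\in\mathcal B}\sum_{i=1}^nf_a(Y_i)^2\le4\sigma^2\big(nI(\theta)+n/2+\log|\mathcal B|\big).\tag{12}$$

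The first lemma is the source of all dimension-free estimates in this paper. Its proof uses a weighted Pinsker inequality in the spirit of Bolley and Villani (2005).

**Lemma 4** Let $F\subset F'$ be rooted sets with $J(F')<\infty$. If $a\cdot x_F\le1-\epsilon$ for some $a\in F'$ and $\epsilon\in(0,1]$, then

$$J(F')\,\big(J(F')-J(F)\big)\ge\epsilon^2r_0^2/1024.$$

*Proof.* Write $J,\theta,t,x,I$ for $J(F),\theta_F,t_F,x_F,I(\theta_F)$, use primes for $F'$, and set $\Delta=J'-J$. The vector $\bar a:=\theta/J$ is a convex combination of elements of $F$, so $\bar a\cdot x=1\le\bar a\cdot x'$. Let $g$ and $g'$ be the densities of the two tilted increment distributions with respect to the original one. Since $\psi(\theta)=\psi(\theta')=0$,

$$0\le t'\,\mathrm{KL}(g'\|g)=(\theta'-\theta)\cdot x'=J'-J\,\bar a\cdot x'\le\Delta.\tag{13}$$

In particular, $\bar a\cdot x'\le1+\Delta/J$.

Recall that $\mathsf E(\sqrt{g'}-\sqrt g)^2\le\mathrm{KL}(g'\|g)$. For any $a'\in\mathcal A$, the Cauchy–Schwarz inequality, (12) and (13) give

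$$\big(\mathsf E[f_{a'}(g'-g)]\big)^2\le2\,\mathsf E[f_{a'}^2(g'+g)]\ \mathsf E(\sqrt{g'}-\sqrt g)^2\le8\sigma^2(I+I'+1)\,\Delta/t'.$$

Because $I,I'\ge\kappa$ and $\delta\le\sigma$, we have $8\sigma^2(I+I'+1)\le64(I+I')/r_0^2$. Put $s:=t'/t$ and $\omega:=8\sqrt{J'\Delta}/r_0$. Multiplying by $t'^2$, and using $tI=J\le J'=t'I'$, we obtain

$$\|x'-sx\|\le\omega\sqrt{1+s}.\tag{14}$$

Suppose, for a contradiction, that $\omega<\epsilon/4\le1/4$. Since $J'\ge J\ge r_0$, we have $\Delta/J\le\omega^2/64$. Applying (14) to $\bar a$ gives

$$s\le\bar a\cdot x'+\omega\sqrt{1+s}\le1+\omega^2/64+\omega\sqrt{1+s}.$$

This forces $s\le2$, and then $s\le1+2\omega$. Applying (14) to $a$ now gives

$$1\le a\cdot x'\le s(1-\epsilon)+2\omega\le1-\epsilon+4\omega<1.$$

Hence $\omega\ge\epsilon/4$, which is the assertion. □

**Lemma 5** Let $\ell:=\log(2|\mathcal A|)$ and $\eta:=52\gamma\sqrt{\ell/(rb)}$. If $\eta\le1/2$, then every optimal decision $C$ satisfies

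$$\mathsf P(D_b=C)\ge\tfrac12e^{-(1+3\eta)rb}.$$

*Proof.* Let $\theta=\theta_{G_C}$, $t=t_{G_C}$, $v=\nabla\psi(\theta)$, $I=I(\theta)=r/t$ and $n=\lceil(1+\eta)tb\rceil$. The condition $\eta\le1/2$ means that $rb\ge104^2\gamma^2\ell$. By Lemma 1(c), $I\le2\sigma^2r^2\le8\gamma^2\le\eta rb$. Therefore,

$$nI\le(1+2\eta)rb\le2rb,\qquad n\le2rb/\kappa.$$

With $\mathcal B=\mathcal A$, the right-hand side of (12) is thus at most $20\sigma^4rb/\delta^2=80\gamma^2b^2/(rb)$. Symmetrization and the maximal inequality for Rademacher sums (Boucheron, Lugosi, and Massart 2013) give

$$\mathsf E_\theta\|\lambda(n)-nv\|\le2\Big(2\ell\;\mathsf E_\theta\max_{a\in\mathcal A}\sum_{i=1}^nf_a(Y_i)^2\Big)^{1/2}\le\eta b/2.$$

By Doob's inequality, the event

$$E:=\Big\{\max_{i\le n}\|\lambda(i)-iv\|\le\eta b\Big\}$$

has $\mathsf P_\theta(E)\ge1/2$.

On $E$, every $a\in G_C$ satisfies $a\cdot\lambda(n)\ge n/t-\eta b\ge b$, so $T_b\le n$. For any other decision $C'$, (P1) provides $a\in G_{C'}$ with $a\cdot v<0$, and then $a\cdot\lambda(i)\le\eta b<b$ for all $i\le n$. Hence $E\subset\{D_b=C\}$.

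Finally, $\theta/r$ is a convex combination of elements of $\mathcal A$. So on $E$ we have $\theta\cdot\lambda(n)\le nI+\eta rb\le(1+3\eta)rb$, and

$$\mathsf P(E)=\mathsf E_\theta[e^{-\theta\cdot\lambda(n)};E]\ge\tfrac12e^{-(1+3\eta)rb}.\qquad□$$

The last lemma is a form of the necessary condition of Song and Fellouris (2025, Section 3.5). We include a proof because our examples have singular covariance matrices.

**Lemma 6** A logarithmically efficient mixture has at least as many components as there are optimal decisions.

*Proof.* Fix an optimal $C$, and keep the notation of the previous proof. Let $n_1=\lfloor tb/2\rfloor$ and

$$E':=\{D_b\ne A,\ n_1\le T_b<\infty,\ \|\lambda(n_1)-n_1v\|\le\eta b\}.$$

This event is determined by the path up to time $T_b$. Some $a\in G_C$ has $a\cdot v=1/t$, so on $E$ we have $b\le T_b/t+\eta b$. Hence $E\subset E'$ and $\mathsf P(E')\ge e^{-rb-o(b)}$.

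Let $\bar{\mathsf P}$ be a mixture whose components $\varphi$ all satisfy $\|\nabla\psi(\varphi)-v\|>0$, and let $Z_b$ be its estimator. Since $\eta\to0$ as $b\to\infty$, Chernoff's bound gives $\bar{\mathsf P}(E')\le e^{-cb}$ for some $c>0$ and all large $b$. By the Cauchy–Schwarz inequality,

$$\bar{\mathsf E}[Z_b^2]\ge\frac{(\bar{\mathsf E}[Z_b;E'])^2}{\bar{\mathsf P}(E')}=\frac{\mathsf P(E')^2}{\bar{\mathsf P}(E')}\ge e^{-(2r-c)b-o(b)}.$$

As $\alpha(b)=e^{-rb+o(b)}$ by (8), this mixture is not logarithmically efficient.

An efficient mixture therefore has a component $\varphi$ with $a\cdot\nabla\psi(\varphi)=a\cdot v>0$ for every $a\in G_C$. By (P1), no component has this property for two different decisions. □
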